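# Identifiability of Treatment Effects with an Unknown Number of Unobserved Spatial Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial dependence can identify a treatment effect despite unmeasured confounding. For a conditional autoregressive model with exactly one confounder, Tang, Li and Li (2026) gave a sufficient condition on the neighborhood graph. We allow any number $k$ of spatial confounders, known or unknown. We give a condition for identifiability of the model that is necessary and sufficient on every finite weighted graph and at every parameter value. It yields sharp thresholds for the number $m$ of distinct eigenvalues of the normalized proximity matrix. In particular, even if no bound on the number of confounders is available, the effect is always identifiable when $m\ge 2k+3$, and almost always when $m\ge k+4$. We also prove the conjecture of Tang, Li and Li that the parsimonious Matérn model is identifiable from finitely many locations: two distinct distances suffice.

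## 1 Introduction

Observational studies with spatial data seldom measure every variable that influences both exposure and outcome. When the missing variables are random fields, their dependence across locations may still separate them from the treatment effect. Guan et al. (2023) and Prim et al. (2025) exploit this by restricting how confounding varies with spatial scale. Datta and Stein (2025) determine when the effect is estimable as sampling becomes dense, and Wu and Franks (2025) handle several latent factors using panel data. At a fixed resolution some structure is unavoidable: Huang (2026) shows that on a regular lattice an unrestricted residual spectrum leaves the effect unidentified.

The closest work concerns the conditional autoregressive (CAR) model of Schnell and Papadogeorgou (2020), who proved identifiability on large rings. Tang, Li and Li (2026, Theorem 1) extended this to finite graphs. They showed that all parameters are identifiable if the confounder is spatially dependent and some connected component has either unequal degrees or at least three distinct eigenvalues.

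Both results assume that there is one confounder and that the analyst knows this. However, omitted variables such as income, climate and access to care need not share a spatial scale, and a sum of CAR fields is generally not a CAR field. The existing results therefore do not cover two confounders. Even when there is only one, they do not exclude an explanation of the same data by several confounders and a different effect.

We remove both restrictions. Section 2 sets up the model. Section 3 characterizes identifiability through an explicit system of $k$ linear equations and derives sharp thresholds for the graph. Section 4 turns to point-referenced data and settles the Matérn conjecture in §4.3 of Tang et al. (2026). All proofs are in the supplementary material.

## 2 Spatial Model with Several Unmeasured Confounders

Let $W$ be a symmetric, nonnegative $n\times n$ proximity matrix with zero diagonal. Let $D$ be the diagonal matrix of its row sums, which are assumed positive. Measured covariates can be removed by centering (Tang et al., 2026, §A1.1), so we omit them. The outcome $Y$, exposure $Z$ and confounders $U_1,\dots,U_k$ take values in $\mathbb R^n$ and satisfy

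$$
Y=Z\beta+\sum_{j=1}^k a_jU_j+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_\epsilon^2I_n). \tag{1}
$$

The vector $(U_1,\dots,U_k,Z)$ is independent of $\epsilon$ and is centered Gaussian with precision matrix

$$
\begin{pmatrix}
D-\varphi_1W&&&-g_1D\\
&\ddots&&\vdots\\
&&D-\varphi_kW&-g_kD\\
-g_1D&\cdots&-g_kD&\tau_Z(D-\varphi_ZW)
\end{pmatrix}. \tag{2}
$$

We require that $\sigma_\epsilon^2,\tau_Z>0$, $|\varphi_Z|<1$, $0<|\varphi_j|<1$, and that (2) be positive definite. The condition $\varphi_j\neq0$ says that each confounder is spatial; we revisit it in §3.3.

The block-diagonal form in (2) is a normalization. Suppose the confounder block has the multivariate CAR form $A\otimes D-B\otimes W$ (Mardia, 1988; Jin et al., 2007), with $A\pm B$ symmetric positive definite and $B$ nonsingular. Diagonalizing $A$ and $B$ simultaneously gives (1)–(2). The model of Schnell and Papadogeorgou (2020), with parameters $(\tau_U,\varphi_U,\rho)$, is the case

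$$k=1,\qquad a_1=\tau_U^{-1/2},\qquad g_1=\rho\,\tau_Z^{1/2},\qquad \varphi_1=\varphi_U .$$

Write

$$
t_j=1/\varphi_j,\qquad v_j=(a_j,g_j)^{\mathsf T},\qquad M_t=\sum_{j:\,t_j=t}v_jv_j^{\mathsf T}.
$$

Confounders can be relabeled, and those sharing a value of $t_j$ can be transformed orthogonally, without changing $(Y,Z)$. By *all parameters* we therefore mean $\beta,\sigma_\epsilon^2,\tau_Z,\varphi_Z$ and the matrices $M_t$. We write the true model without redundant confounders, so that $k=\sum_t\operatorname{rank}M_t\ge1$.

A *competitor* is a parameter value that gives the true distribution of $(Y,Z)$. A quantity is *identifiable* if every competitor assigns it the true value. We say that $k$ is *known* if competitors have at most $k$ confounders, and *unknown* if they may have any finite number.

## 3 Conditional Autoregressive Models

### 3.1 Multivariate Conditional Autoregressive Model

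The graph matters only through two integers. The first is the number $m$ of distinct eigenvalues of $S=D^{-1/2}WD^{-1/2}$. Since $S$ has eigenvalue $1$ and trace $0$, we have $m\ge2$. The second is $\iota$, which is $0$ if $D$ is a multiple of the identity and $1$ otherwise. Set

$$
r=\begin{cases}m,& k\text{ known},\\ \text{the largest even integer smaller than }m,& k\text{ unknown}.\end{cases}
$$

We use the convention $\deg 0=-\infty$.

**Definition 1.** An *obstruction* is a pair $P=(P_1,P_2)$ of real polynomials, not both zero, such that

$$
g_jP_1(t_j)=a_jP_2(t_j)\qquad(j=1,\dots,k), \tag{3}
$$

$$
2\deg P_1\le 2k-r-\iota,\qquad 2\deg P_2\le 2k-r+1. \tag{4}
$$

It is *shifting* if neither polynomial is zero and $\iota\le\deg P_2-\deg P_1\le1$.

**Theorem 1.** *Under (1)–(2), the following hold for every $W$ and every true parameter value.*

*(i) Whether $k$ is known or unknown, all parameters are identifiable if and only if there is no obstruction.*

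*(ii) If there is a shifting obstruction, then $\beta$ is not identifiable. The converse holds when $k$ is unknown, and also when $k$ is known and $m>k$.*

The idea is that the data determine a $2\times2$ rational matrix function at the eigenvalues of $S$. Each confounder contributes a pole, and $\beta$ is the limit of the off-diagonal entry at infinity. An obstruction gives a way to move the poles while keeping the observed values fixed.

Equation (3) is linear in the coefficients of $P$, so the criterion is a rank computation. The definition of $r$ shows that ignorance of the number of confounders costs only one or two eigenvalues. For $\beta$ alone, with $k$ known and $m\le k$, we do not claim a converse at every parameter value. The next theorem settles that case almost everywhere.

**Theorem 2.** *Fix $W$ and $k$, and define two thresholds as follows.*

| | $m_{\rm all}$ | $m_{\rm gen}$, $k$ even | $m_{\rm gen}$, $k$ odd |
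|---|---|---|---|
| $k$ known | $2k+1-\iota$ | $k+2$ | $k+2-\iota$ |
| $k$ unknown | $2k+3-2\iota$ | $k+3$ | $k+4-2\iota$ |

*(i) If $m\ge m_{\rm all}$, then $\beta$ is identifiable at every parameter value, and so are all parameters unless $a_1=\dots=a_k=0$. If $m<m_{\rm all}$, then $\beta$ is unidentifiable at some parameter value.*

*(ii) If $m\ge m_{\rm gen}$, then all parameters are identifiable at Lebesgue-almost every parameter value. If $m<m_{\rm gen}$, then $\beta$ is unidentifiable at almost every parameter value.*

Thus each confounder costs two eigenvalues in the worst case and about one in the typical case. The requirement of three eigenvalues in Tang et al. (2026) is the entry with $k=1$ known and $\iota=0$. A sufficient condition can also be read directly from the map.

**Corollary 1.** *Let $k$ be unknown, and suppose that the shortest path between some two connected locations has $q$ edges. If $q\ge2k+2$, then $\beta$ is identifiable. If $q\ge k+3$, then all parameters are identifiable at almost every parameter value.*

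As an example, a ring of six locations has $\iota=0$ and $m=4$. With $k=2$ known, all parameters are identifiable exactly when $a_1g_2\ne a_2g_1$. With one confounder and $a_1g_1\neq0$, the effect is identifiable if $k$ is known but not if $k$ is unknown. On a ring of eight or more locations it is identifiable in both cases.

### 3.2 Single-Confounder Model

For $k=1$ we obtain a necessary and sufficient form of Theorem 1 of Tang et al. (2026).

**Corollary 2.** *Take the model of Schnell and Papadogeorgou (2020) with true $\varphi_U\ne0$, allowing competitors with $\varphi_U=0$. All parameters are identifiable if and only if the graph is not a disjoint union of complete graphs with a common size and a common edge weight. On these exceptional graphs, $\beta$ is identifiable if and only if $\rho=0$.*

No exceptional graph meets the earlier sufficient condition, so Corollary 2 contains that result. It also covers new graphs, such as an edge together with a separate triangle.

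### 3.3 Models with Nonspatial Confounders

One may ask whether the data can rule out additional confounders with $\varphi_j=0$. The answer depends on the degrees.

**Proposition 1.** *Let the true model satisfy (1)–(2), let $k$ be unknown, and allow competitors to include confounders with $\varphi_j=0$. If $\iota=0$, then $\beta$ is not identifiable. If $\iota=1$ and $m\ge2k+1$, then $\beta$ is identifiable.*

Given $Z$, such a confounder has covariance $D^{-1}$. It can be told apart from the noise only when the degrees differ.

## 4 Matérn Models for Geostatistical Data

### 4.1 Parsimonious Bivariate Matérn Model

Now take $n\ge2$ distinct locations with pairwise distances $w_{ij}$, and let $Y=Z\beta+U+\epsilon$ with $\epsilon$ as in (1). Write

$$C(\phi,\nu;w)=\frac{2^{1-\nu}}{\Gamma(\nu)}(w/\phi)^\nu K_\nu(w/\phi)$$

for the Matérn correlation. In the parsimonious model of Gneiting et al. (2010), $(U,Z)$ is centered Gaussian with

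$$
\begin{gathered}
\operatorname{cov}(U_i,U_j)=\sigma_U^2C(\phi,\nu_U;w_{ij}),\qquad
\operatorname{cov}(Z_i,Z_j)=\sigma_Z^2C(\phi,\nu_Z;w_{ij}),\\
\operatorname{cov}(U_i,Z_j)=\rho\sigma_U\sigma_Z\,C\big(\phi,\tfrac{\nu_U+\nu_Z}2;w_{ij}\big).
\end{gathered}\tag{5}
$$

Here subscripts on $U$ and $Z$ index locations. The parameters range over all values for which the joint covariance matrix is positive definite.

Tang et al. (2026, Theorem 6) proved identifiability when $\nu_U\ne\nu_Z$, $\rho\ne0$ and the distances are unbounded. They conjectured that finitely many locations suffice, and proved a version of this with known smoothness parameters.

**Theorem 3.** *Assume (5), with all parameters unknown.*

*(i) If $\nu_U\ne\nu_Z$ and there are two distinct positive distances, then all parameters are identifiable.*

*(ii) If $\nu_U=\nu_Z$, or if $\rho\ne0$ and there is only one positive distance, then $\beta$ is not identifiable.*

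Any three locations that do not form an equilateral triangle are therefore enough, and the condition $\rho\ne0$ can be dropped.

### 4.2 Full Bivariate Matérn Model

The same method applies when the three covariance functions in (5) have separate range and smoothness pairs $\psi_U,\psi_Z,\psi_{UZ}$.

**Corollary 3.** *If $\rho\neq0$, $\psi_{UZ}\ne\psi_Z$ and there are seven distinct positive distances, then all parameters of the full model are identifiable.*

We do not claim that seven is optimal.

# Supplementary Material

Section A1 reduces the CAR model to an interpolation problem. Section A2 proves the results of §3, and Section A3 those of §4. A tilde marks a quantity belonging to a second parameter value.

## A1 Technical details for §2

Let $\lambda_1,\dots,\lambda_m$ be the distinct eigenvalues of $S$, and put $\Pi(\lambda)=\prod_i(\lambda-\lambda_i)$. The eigenvalues lie in $[-1,1]$ because $S$ is similar to the stochastic matrix $D^{-1}W$. Define

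$$
F(\lambda)=\begin{pmatrix}(1-\iota)D_{11}\sigma_\epsilon^2&\beta\\ \beta&-\tau_Z(1-\varphi_Z\lambda)\end{pmatrix}+\sum_{j}\frac{v_jv_j^{\mathsf T}}{1-\varphi_j\lambda}. \tag{A1}
$$

The first lemma extends the spectral reduction that Tang et al. (2026) use for $k=1$.

**Lemma A1.** *The matrix (2) is positive definite if and only if $F_{22}(\lambda_i)<0$ for all $i$. Two parameter values give the same distribution of $(Y,Z)$ if and only if $\tilde F(\lambda_i)=F(\lambda_i)$ for all $i$ and $\iota\tilde\sigma_\epsilon^2=\iota\sigma_\epsilon^2$.*

*Proof.* Each block $D-\varphi_jW=D^{1/2}(I-\varphi_jS)D^{1/2}$ is positive definite. The Schur complement of these blocks in (2) is $-D^{1/2}F_{22}(S)D^{1/2}$, which proves the first claim.

Given $Z$, the $U_j$ are independent, with means $g_j(D-\varphi_jW)^{-1}DZ$ and covariances $(D-\varphi_jW)^{-1}$. Hence

$$
\begin{aligned}
D^{1/2}\operatorname{var}(Y\mid Z)D^{1/2}&=F_{11}(S)+\iota\sigma_\epsilon^2D,\\
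E(Y\mid Z)&=D^{-1/2}F_{12}(S)D^{1/2}Z,\\
\operatorname{var}(Z)^{-1}&=-D^{1/2}F_{22}(S)D^{1/2}.
\end{aligned}
$$

It remains to show that the first line determines $\sigma_\epsilon^2$ when $\iota=1$. Otherwise $D=p(S)$ for some polynomial $p$. The positive vector $z=D^{1/2}\mathbf 1$ satisfies $Sz=z$, so $Dz=p(1)z$. This gives $D=p(1)I$, a contradiction. ∎

The degree of a rational function is the degree of its numerator minus that of its denominator. For any competitor, the difference $\Delta=\tilde F-F$ satisfies

$$
\begin{gathered}
\Delta(\lambda_i)=0\quad(1\le i\le m),\qquad \Delta_{12}(\infty)=\tilde\beta-\beta,\\
\deg\Delta_{11}\le-\iota,\qquad\deg\Delta_{12}\le0,\qquad\deg\Delta_{22}\le1 .
\end{gathered}\tag{A2}
$$

Its finite poles are simple, real and outside $[-1,1]$, with residue $-t(\tilde M_t-M_t)$ at $t$. By uniqueness of partial fractions, the competitor has the true values of all parameters if and only if $\Delta\equiv0$.

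**Lemma A2.** *Suppose $\Delta\not\equiv0$ and $\det\Delta\equiv0$. Then $\Delta=fuu^{\mathsf T}$, where $f$ is rational and $u=(u_1,u_2)^{\mathsf T}$ has coprime polynomial entries. If also $\tilde\beta\ne\beta$, then $u_1,u_2\ne0$ and $\iota\le\deg u_2-\deg u_1\le1$.*

*Proof.* A symmetric matrix of rank one over the field of rational functions has the form $fuu^{\mathsf T}$. Denominators and common factors of $u$ can be moved into $f$. If $\tilde\beta\ne\beta$, then $\deg f=-\deg u_1-\deg u_2$. Substitute this into the bounds on $\deg\Delta_{11}$ and $\deg\Delta_{22}$. ∎

## A2 Technical details for §3

Let $d_1=\lfloor(2k-r-\iota)/2\rfloor$ and $d_2=\lfloor(2k-r+1)/2\rfloor$ be the degree bounds in (4). Then $\iota\le d_2-d_1\le1$. A pair satisfying (4) has $\max(d_1+d_2+2,0)$ free coefficients, where

$$
d_1+d_2+2=\begin{cases}2k-r+2,&\iota=0,\\ 2k-2\lfloor r/2\rfloor+1,&\iota=1.\end{cases}\tag{A3}
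$$

Write $k_t=\operatorname{rank}M_t$. We repeatedly use the fact that a pair of coprime polynomials has no common complex zero.

### A2.1 Proof of Theorem 1

The proof rests on four lemmas. The first turns an obstruction into a competitor.

**Lemma A3.** *If there is an obstruction, then some competitor has $\Delta\not\equiv0$. If the obstruction is shifting, the competitor can be chosen with $\tilde\beta\ne\beta$.*

*Proof.* First, we select the poles to be moved. Write the obstruction as $P=hu$, with $h$ a polynomial and $u$ coprime. Let $J=\{t:u(t)\in\operatorname{range}M_t\}$ and $\ell=|J|$.

If $k_t=1$, then (3) gives $h(t)=0$ or $t\in J$. If $k_t=2$, then $t\in J$, and (3) gives $P(t)=0$ and hence $h(t)=0$. Summing over $t$ yields $k\le\ell+\deg h$. By (4),

$$
2\deg u_1\le2\ell-r-\iota,\qquad2\deg u_2\le2\ell-r+1,\qquad\deg u_1+\deg u_2\le2\ell-r. \tag{A4}
$$

The third bound follows from the first two by integrality. Put $e=2\ell-r-\deg u_1-\deg u_2\ge0$ if $P$ is shifting, and $e=0$ otherwise. For $t\in J$, choose $c_t>0$ such that $M_t-c_tu(t)u(t)^{\mathsf T}$ is positive semidefinite of rank $k_t-1$.

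Second, we define a perturbation. Choose $x_0<x_1<-1$ and $x_2>1$, all different from the $t_j$. Let $X=\emptyset$ if $k$ is known. If $k$ is unknown, let $X=\{x_2\}$ for odd $m$ and $X=\{x_1,x_2\}$ for even $m$. Then $|X|=m-r$, and

$$
L(\lambda)=\frac{(\lambda-x_0)^e\,\Pi(\lambda)}{\prod_{x\in X}(\lambda-x)}
$$

has degree $r+e$. Moreover, $x^{-1}\operatorname{Res}_xL>0$ for each $x\in X$. At $x_1$ this uses $\Pi(x_1)>0$, which holds because $m$ is even.

Let $Q=\prod_{t\in J}(\lambda-t)$. Let $N$ be the polynomial of degree less than $\ell$ with

$$N(t)=\frac{L(t)}{c_t\,t\,Q'(t)}\ne0\qquad(t\in J).$$

If $J$ is empty, then $Q=1$ and $N=0$. For $\eta<0$ close to zero, set

$$
Q_\eta=Q+\eta N,\qquad f_\eta=\frac{\eta L}{Q\,Q_\eta},\qquad\tilde F=F+f_\eta uu^{\mathsf T}.
$$

Third, we show that $\tilde F$ has the form (A1). The poles of $f_\eta$ are simple and of three kinds.

* At $t\in J$, the residue is $L(t)/\{Q'(t)N(t)\}=c_tt$.
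* For each $t\in J$, the polynomial $Q_\eta$ has a simple real root $t_\eta\ne t$ that tends to $t$ as $\eta\to0$. Since $Q(t_\eta)=-\eta N(t_\eta)$, the residue there is $-L(t_\eta)/\{N(t_\eta)Q_\eta'(t_\eta)\}$. This tends to $-c_tt$.
* At $x\in X$, the residue divided by $x$ is negative, because $\eta<0$ and $Q(x)Q_\eta(x)>0$.

A simple pole at $x$ with residue $R$ contributes the term $(-R/x)/(1-\lambda/x)$. The perturbation therefore replaces $M_t$ by $M_t-c_tu(t)u(t)^{\mathsf T}$ for $t\in J$. It also adds a positive semidefinite matrix of rank one at each $t_\eta$ and each $x\in X$. The total rank becomes $k+|X|$, which equals $k$ when $k$ is known.

Since $\deg f_\eta=r+e-2\ell$, the matrix $f_\eta uu^{\mathsf T}$ obeys the degree bounds in (A2). For nonshifting $P$ this is (A4). For shifting $P$ it follows from $\deg f_\eta=-\deg u_1-\deg u_2$ and $\iota\le\deg u_2-\deg u_1\le1$.

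The polynomial part of $f_\eta uu^{\mathsf T}$ has coefficients of order $\eta$. It can thus be absorbed by small changes in $\beta,\tau_Z,\varphi_Z$ and, when $\iota=0$, in $\sigma_\epsilon^2$. When $\iota=1$ we keep $\sigma_\epsilon^2$ fixed.

Finally, $f_\eta$ vanishes at every $\lambda_i$. By Lemma A1, the new parameter value is valid and is a competitor, and $\Delta=f_\eta uu^{\mathsf T}\not\equiv0$. If $P$ is shifting, then $\deg\Delta_{12}=0$, so $\tilde\beta\ne\beta$. ∎

**Lemma A4.** *Let $k$ be known and $m>k$. If a competitor has $\Delta\not\equiv0$, then $\Delta=fuu^{\mathsf T}$ as in Lemma A2, and some polynomial multiple of $u$ is an obstruction.*

*Proof.* The order of the pole of $\det\Delta$ at $t$ is at most $\operatorname{rank}(\tilde M_t-M_t)\le k_t+\tilde k_t$. Also $\deg\det\Delta\le1$. Hence

$$\det\Delta\cdot\prod_t(\lambda-t)^{k_t+\tilde k_t}$$

is a polynomial of degree at most $2k+1$. Every entry of $\Delta$ vanishes at each $\lambda_i$, so this polynomial is divisible by $\Pi^2$. As $2m\ge2k+2$, it is zero. Lemma A2 now gives $\Delta=fuu^{\mathsf T}$.

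Let $p$ be the number of finite poles of $\Delta$. Because $u$ never vanishes, $f$ has the same $p$ simple poles and vanishes at each $\lambda_i$. Thus $\deg f\ge m-p$, and (A2) gives

$$
2\deg u_1\le p-m-\iota,\qquad2\deg u_2\le p-m+1. \tag{A5}
$$

Put $u^\perp=(u_2,-u_1)^{\mathsf T}$ and $\mathcal A=\{t:M_tu^\perp(t)\ne0\}$. We claim that, for every $t$,

$$
1(t\text{ is a pole of }\Delta)+2\cdot1(t\in\mathcal A)\le k_t+\tilde k_t. \tag{A6}
$$

This is clear for $t\notin\mathcal A$. Let $t\in\mathcal A$. Since $\tilde M_t-M_t$ is a multiple of $u(t)u(t)^{\mathsf T}$, we have $\tilde M_tu^\perp(t)=M_tu^\perp(t)\ne0$. Both ranks are therefore positive. If both equal one, the two matrices have the same range. If $t$ were also a pole, that range would contain $u(t)$, forcing $M_tu^\perp(t)=0$. This proves (A6).

Summing (A6) gives $p+2|\mathcal A|\le2k$. The pair $u\prod_{t\in\mathcal A}(\lambda-t)$ satisfies (3) by the definition of $\mathcal A$, and it satisfies (4) by (A5). ∎

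When $k$ is unknown, a competitor may have arbitrarily many poles, and we use positivity in place of counting. Write $r=2s$, so that $m\ge2s+1$. Let $\mathcal R$ be the set of all polynomial pairs satisfying (3), and put

$$\delta(P)=\max(\deg P_1+\iota,\ \deg P_2).$$

The obstructions are exactly the nonzero $P\in\mathcal R$ with $\delta(P)\le k-s$.

The next lemma adapts a classical device for moment problems, in which one integrates a square that vanishes on the support of a measure (Karlin and Studden, 1966).

**Lemma A5.** *Let $k$ be unknown, and let $P\in\mathcal R$ satisfy $\delta(P)\le s-1+\iota$. Put $b=(P_2,-P_1)^{\mathsf T}$. Then $\Delta b\equiv0$ for every competitor.*

*Proof.* We have $\deg b_1\le s-1+\iota$ and $\deg b_2\le s-1$. By (A2), the entries of $\Delta b$ have degree at most $s$, and $\deg(b^{\mathsf T}\Delta b)\le2s-1$.

Let $\Pi_0=\prod_{i=1}^{2s+1}(\lambda-\lambda_i)$. The function $b^{\mathsf T}\Delta b/\Pi_0$ has degree at most $-2$, so its residues sum to zero. It has no pole at any $\lambda_i$, and $M_tb(t)=0$ for all $t$ by (3). Therefore

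$$
\sum_t\frac{t}{\Pi_0(t)}\;b(t)^{\mathsf T}\tilde M_t\,b(t)=0.
$$

The monic polynomial $\Pi_0$ has odd degree and all its roots in $[-1,1]$, so $t/\Pi_0(t)>0$ whenever $|t|>1$. As each $\tilde M_t$ is positive semidefinite, we obtain $\tilde M_tb(t)=0$ for all $t$.

It follows that $\Delta b$ has no finite poles. Its entries are polynomials of degree at most $s$ with $m>s$ zeros, so they vanish identically. ∎

The last lemma is a known fact about minimal rational interpolation (Antoulas et al., 1990; Fitzpatrick, 1996). We prove the form we need.

**Lemma A6.** *Let $P$ minimize $\delta$ over the nonzero elements of $\mathcal R$. There is a pair $P^*\in\mathcal R$, not a rational multiple of $P$, such that*

$$
P_1^*,P_2^*\ne0,\qquad\deg P_2^*-\deg P_1^*=\iota,\qquad\delta(P)+\delta(P^*)\le k+\iota .
$$

*Proof.* The set $\mathcal R$ is closed under addition and under multiplication by polynomials. It contains $(T,0)$ and $(0,T)$, where $T=\prod_j(\lambda-t_j)$. We may thus choose $P^*$ to minimize $\delta$ among the elements that are not rational multiples of $P$. Write $\delta_0=\delta(P)$ and $\delta^*=\delta(P^*)$, so that $\delta_0\le\delta^*$.

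Write $P=hu$ with $u$ coprime. An element of $\mathcal R$ with $\delta<\delta^*$ is a rational multiple of $P$, so it equals $h_1u$ for a polynomial $h_1$. The remainder of $h_1$ on division by $h$ is zero, by minimality of $P$. These elements therefore form a space of dimension $\delta^*-\delta_0$.

The same space is cut out by $k$ linear equations from a space of dimension at least $2\delta^*-\iota$. Hence $\delta^*-\delta_0\ge2\delta^*-\iota-k$, which is the required inequality.

Define the leading vector of a nonzero pair to consist of the coefficient of $\lambda^{\delta-\iota}$ in its first entry and that of $\lambda^\delta$ in its second. The leading vectors of $P$ and $P^*$ are linearly independent. Otherwise, subtracting a multiple of $\lambda^{\delta^*-\delta_0}P$ from $P^*$ would lower $\delta^*$. For a suitable $c$, both leading coordinates of $P^*+c\lambda^{\delta^*-\delta_0}P$ are thus nonzero. Replace $P^*$ by this pair. ∎

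*Proof of Theorem 1.* Lemma A3 gives both statements of nonidentifiability. We prove the converses.

First, let $k$ be known. If there is no obstruction, then $m>k$, since otherwise (A3) shows that (3) has more unknowns than equations. Lemma A4 then gives $\Delta\equiv0$ for every competitor, proving (i). If $m>k$ and a competitor has $\tilde\beta\ne\beta$, then the obstruction supplied by Lemma A4 is shifting by Lemma A2. This proves (ii).

Second, let $k$ be unknown, and take $P$ and $P^*$ from Lemma A6. If $P$ is not an obstruction, then $\delta(P)\ge k-s+1$, and so

$$\delta(P)\le\delta(P^*)\le s-1+\iota.$$

By Lemma A5, $\Delta$ annihilates two vectors that are independent over the rational functions. Hence $\Delta\equiv0$, proving (i).

Finally, let $k$ be unknown and suppose $\tilde\beta\ne\beta$. Then $\Delta\not\equiv0$, so $P$ is an obstruction by the preceding paragraph. If $P^*$ is also an obstruction, it is shifting and we are done. Otherwise $\delta(P^*)\ge k-s+1$, whence $\delta(P)\le s-1+\iota$. Lemma A5 gives $\Delta\,(P_2,-P_1)^{\mathsf T}\equiv0$. Thus $\det\Delta\equiv0$, and $P$ is a multiple of the vector $u$ in Lemma A2. That lemma shows that $P$ is shifting. ∎

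### A2.2 Proof of Theorem 2

*Proof of (i).* In both rows of the table, $m\ge m_{\rm all}$ is equivalent to $r\ge2k+1-\iota$. If this holds, then $m>k$, and (4) forces $P_1=0$ and $P_2$ constant. Such a pair is never shifting. If it is nonzero, it satisfies (3) only when every $a_j$ is zero. Theorem 1 gives the positive statements.

If $r\le2k-\iota$, choose distinct $t_j$, set $a_j=1$ and $g_j=t_j^{\,\iota}$, and take $\tau_Z$ large enough to make (2) positive definite. Then $(1,\lambda^\iota)$ is a shifting obstruction. ∎

*Proof of (ii).* By (A3), $m\ge m_{\rm gen}$ is equivalent to $d_1+d_2+2\le k$.

For integers $p,q\ge0$, consider (3) as a linear system for pairs with $\deg P_1<p$ and $\deg P_2<q$. At $a_j=1$ and $g_j=t_j^q$, with distinct $t_j$, its matrix is a Vandermonde matrix up to signs and column order. Its minors are polynomials in the $(a_j,g_j,t_j)$. The rank is therefore $\min(k,p+q)$ for all $p,q$, outside a null set of parameter values. Fix a value outside this set.

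If $d_1+d_2+2\le k$, there is no obstruction, and Theorem 1(i) applies.

Otherwise $d_1,d_2\ge0$, and the solutions of (3)–(4) form a space of dimension $d_1+d_2+2-k\ge1$. Lowering either degree bound by one lowers this dimension by one. A vector space is not the union of two proper subspaces, so some solution has degrees exactly $(d_1,d_2)$. It is shifting, and Theorem 1(ii) applies. ∎

### A2.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We use the standard diameter bound (Brouwer and Haemers, 2012). Let $i_0,\dots,i_q$ be a shortest path. The $(i_0,i_p)$ entry of $S^l$ is zero for $l<p$ and positive for $l=p$. Hence $I,S,\dots,S^q$ are linearly independent, and $m\ge q+1$. Now apply Theorem 2. ∎

*Proof of Corollary 2.* A parameter value with $\tilde\varphi_U=0$ has diagonal $\operatorname{var}(Y\mid Z)$, whereas the true value does not. It is therefore not a competitor, and we may use the results for $k=1$ known. As $a_1\ne0$, Theorem 2(i) identifies all parameters unless $(\iota,m)=(0,2)$.

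When $(\iota,m)=(0,2)$, the obstructions are the nonzero constant multiples of $(a_1,g_1)$. They are shifting exactly when $\rho\ne0$, and Theorem 1 gives the remaining claims. The competitors from Lemma A3 are close to the true value, so they belong to the model of Schnell and Papadogeorgou.

It remains to describe the graphs with $(\iota,m)=(0,2)$. Let $\lambda$ be the eigenvalue other than $1$. On a component of size $n_0$, the eigenvalue $1$ is simple by the Perron–Frobenius theorem and has a constant eigenvector. The corresponding block of $S$ is thus $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^{\mathsf T}/n_0$. Its diagonal is zero, so $\lambda=-1/(n_0-1)$. All components are therefore complete, with the same size and edge weight. The converse is immediate. ∎

### A2.4 Proof of Proposition 1

Formula (A1) and Lemma A1 remain valid when some $\varphi_j$ are zero.

Let $\iota=0$. Add a confounder with $\varphi=0$ and $a=g=\eta$, for small $\eta\ne0$. Set

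$$
\tilde\beta=\beta-\eta^2,\qquad\tilde\sigma_\epsilon^2=\sigma_\epsilon^2-\eta^2/D_{11},\qquad\tilde\tau_Z=\tau_Z+\eta^2,\qquad\tilde\varphi_Z=\tau_Z\varphi_Z/\tilde\tau_Z .
$$

Then $\tilde F=F$, although $\tilde\beta\ne\beta$.

Now let $\iota=1$ and $m\ge2k+1$. For a competitor, put

$$\alpha=\Delta_{11}(\infty)=\sum_{j:\,\tilde\varphi_j=0}\tilde a_j^2\ge0.$$

Let $T=\prod_{j=1}^k(\lambda-t_j)$ and $\Pi_1=\prod_{i=1}^{2k+1}(\lambda-\lambda_i)$. The residues of $T^2\Delta_{11}/\Pi_1$ sum to $\alpha$. Each has the form $-tT(t)^2(\tilde M_t)_{11}/\Pi_1(t)\le0$. Hence $\alpha=0$.

The nonspatial confounders thus only add a constant to $\tilde F_{22}$, and (A2) holds. The converse in Theorem 1(ii) for unknown $k$ uses only (A2) and the form of the residues, so it still applies. By the proof of Theorem 2(i) there is no shifting obstruction. Therefore $\tilde\beta=\beta$. ∎

## A3 Technical details for §4

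Formula 10.32.10 of the DLMF, together with $K_\nu=K_{-\nu}$, gives the standard representation

$$
C(\phi,\nu;w)=\int_0^\infty e^{-w^2/x}\,\gamma_{\phi,\nu}(x)\,dx\qquad(w\ge0), \tag{A7}
$$

where $\gamma_{\phi,\nu}$ is the gamma density with shape $\nu$ and scale $4\phi^2$. We combine it with the classical variation-diminishing property of the exponential kernel (Karlin, 1968).

**Lemma A7.** *Let $f$ be continuous and integrable on $(0,\infty)$, with at most $q$ zeros. Then $H(w)=\int_0^\infty e^{-w^2/x}f(x)\,dx$ has at most $q$ zeros in $[0,\infty)$.*

*Proof.* Let $f$ change sign at $x_1,\dots,x_p$, where $p\le q$. Suppose that $H$ has distinct zeros $w_0,\dots,w_p$ in $[0,\infty)$. Choose a nontrivial sum $V(y)=\sum_{i=0}^pc_ie^{-w_i^2y}$ that vanishes at $1/x_1,\dots,1/x_p$.

By Rolle's theorem and induction, such a sum has at most $p$ real zeros, counted with multiplicity. Hence $V(1/x)f(x)$ does not change sign and has finitely many zeros. Yet its integral is $\sum_ic_iH(w_i)=0$, a contradiction. ∎

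**Lemma A8.**

*(a) Matérn correlations with different $(\phi,\nu)$ agree at no more than one positive distance.*

*(b) A nontrivial linear combination of $K$ Matérn correlations with a common $\phi$ and distinct values of $\nu$ has at most $K-1$ zeros in $[0,\infty)$.*

*(c) A nontrivial linear combination of any three distinct Matérn correlations has at most six zeros in $[0,\infty)$.*

*Proof.* By (A7) and Lemma A7, it suffices to count the zeros of the corresponding combination $f$ of gamma densities.

(a) The log ratio of two distinct gamma densities is $A\log x+Bx+c$ with $(A,B)\ne(0,0)$. It takes each value at most twice. The correlations thus agree at no more than two points, one of which is $w=0$.

(b) Up to a positive factor, $f$ is a sum of $K$ distinct exponentials in $\log x$. It has at most $K-1$ zeros.

(c) If some coefficient vanishes, the argument for (a) gives at most two zeros. Otherwise, dividing $f$ by its third term gives $1+c_1G_1+c_2G_2$, where $G_i=x^{A_i}e^{B_ix}$. This function is not constant, because $1,G_1,G_2$ have different orders of growth at infinity. Its derivative is $x^{-1}G_2R$, where

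$$
R=c_1(A_1+B_1x)\,G_1/G_2+c_2(A_2+B_2x).
$$

Now $R''$ equals $x^{-2}G_1/G_2$ times a polynomial of degree at most three. If that polynomial is nonzero, Rolle's theorem gives at most five zeros for $R$ and at most six for $f$. If it is zero, then $R$ is a nonzero affine function, and $f$ has at most two zeros. ∎

*Proof of Theorem 3.* Write $\kappa=\rho\sigma_U\sigma_Z$, $\mu=(\nu_U+\nu_Z)/2$ and $C_\nu=C(\phi,\nu;\cdot)$.

(i) Let $w_1\ne w_2$ be positive observed distances. The diagonal of $\operatorname{var}(Z)$ determines $\sigma_Z$, and Lemma A8(a) then determines $(\phi,\nu_Z)$. Equality of $\operatorname{cov}(Y,Z)$ gives

$$
(\beta-\tilde\beta)\sigma_Z^2C_{\nu_Z}+\kappa C_\mu-\tilde\kappa C_{\tilde\mu}=0\qquad\text{at }0,\ w_1,\ w_2 .
$$

Note that $\mu\ne\nu_Z$. If $\kappa\ne0$, Lemma A8(b) forces $\tilde\mu=\mu$, $\tilde\kappa=\kappa$ and $\tilde\beta=\beta$.

If $\kappa=0$, the same lemma shows that either $(\tilde\kappa,\tilde\beta)=(0,\beta)$ or $\tilde\mu=\nu_Z$. In the latter case $\tilde\nu_U=\nu_Z$. The off-diagonal entries of $\operatorname{var}(Y\mid Z)$ then give $\sigma_U^2C_{\nu_U}=\tilde\sigma_U^2(1-\tilde\rho^2)C_{\nu_Z}$ at $w_1$ and $w_2$, contrary to Lemma A8(b).

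Thus $\beta$ and $\kappa$ are identifiable, and so is $\operatorname{var}(Y-Z\beta)=\operatorname{var}(U)+\sigma_\epsilon^2I$. Its off-diagonal entries determine $(\sigma_U,\nu_U)$ by Lemma A8(b). Its diagonal then determines $\sigma_\epsilon^2$, and $\kappa$ determines $\rho$.

(ii) If $\nu_U=\nu_Z$, replace $(U,\beta)$ by $(U+\eta Z,\beta-\eta)$. This stays within the model and leaves $(Y,Z)$ unchanged.

Now suppose that $\nu_U\ne\nu_Z$, $\rho\ne0$, and $w$ is the only positive distance. The function $c(\nu)=C_\nu(w)$ is positive and continuous. It is injective by Lemma A8(b), since all correlations agree at $0$. Keep $(\sigma_Z,\phi,\nu_Z)$ fixed, move $\nu_U$ slightly, and set

$$
\tilde\kappa=\kappa\,\frac{c(\mu)-c(\nu_Z)}{c(\tilde\mu)-c(\nu_Z)},\qquad\tilde\beta=\beta+\frac{\kappa-\tilde\kappa}{\sigma_Z^2}\ne\beta .
$$

This preserves $\operatorname{cov}(Y,Z)$. Choose $\tilde\sigma_U^2$ to preserve the common off-diagonal entry of $\operatorname{var}(Y)$, and then $\tilde\sigma_\epsilon^2$ to preserve its diagonal. Finally, put $\tilde\rho=\tilde\kappa/(\tilde\sigma_U\sigma_Z)$. These values depend continuously on $\tilde\nu_U$, so they define a valid competitor when the move is small. ∎

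*Proof of Corollary 3.* Theorem 5 of Tang et al. (2026) identifies all parameters when $\rho\ne0$, $\psi_{UZ}\ne\psi_Z$, and any three distinct members of the correlation family are linearly independent on the set of off-diagonal distances. Lemma A8(c) verifies the last condition. ∎

## References

Antoulas, A. C., Ball, J. A., Kang, J. and Willems, J. C. (1990). On the solution of the minimal rational interpolation problem. *Linear Algebra Appl.* 137/138, 511–573.

Brouwer, A. E. and Haemers, W. H. (2012). *Spectra of Graphs*. Springer.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

DLMF. *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov.

Fitzpatrick, P. (1996). On the scalar rational interpolation problem. *Math. Control Signals Systems* 9, 352–369.

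Gneiting, T., Kleiber, W. and Schlather, M. (2010). Matérn cross-covariance functions for multivariate random fields. *J. Amer. Statist. Assoc.* 105, 1167–1177.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. *Biometrika* 110, 699–719.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Jin, X., Banerjee, S. and Carlin, B. P. (2007). Order-free co-regionalized areal data models with application to multiple-disease mapping. *J. R. Stat. Soc. B* 69, 817–838.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Mardia, K. V. (1988). Multi-dimensional multivariate Gaussian Markov random fields with application to image processing. *J. Multivariate Anal.* 24, 265–284.

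Prim, S.-N. et al. (2025). A spectral confounder adjustment for spatial regression with multiple exposures and outcomes. arXiv:2506.09325.

Schnell, P. M. and Papadogeorgou, G. (2020). Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. *Ann. Appl. Stat.* 14, 2069–2095.

Tang, T., Li, X. and Li, B. (2026). Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

Wu, J. and Franks, A. (2025). A latent factor panel approach to spatiotemporal causal inference. arXiv:2509.10974.
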